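\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Ex-post implementation by marginal prices:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Goyal and Narayanan on single object
auctions with quasi-linear preferences. When each value is convex, continuous
and non-decreasing in the agent's own signal, which ranges over a compact
interval, the ex-post implementable allocation rules are exactly the eventually
monotone ones. We price each increment of winning probability at the infimum of
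the values of the types who receive it. Incentive compatibility can then be read
off the sign of one integrand, without derivatives or a case analysis of signals.
\end{abstract}

\section{Introduction}

We consider the sale of one object to agents with quasi-linear preferences, whose
values may depend on everyone's signals. Each agent's signal lies in a compact
interval, and her value is convex, continuous and non-decreasing in it. For this
model, \citet{GN21} prove that transfers can make an allocation rule ex-post
incentive compatible if and only if the rule is {\sl eventually monotone (EM)}.
This means that a signal beyond the initial flat stretch of the value function
wins at least as often as every lower signal. We prove their theorem in full by
a shorter and more elementary argument.

The substance of the theorem is the construction of payments. Hold the other
signals fixed, and let $v(t)$ and $q(t)$ be an agent's value and winning
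probability when her signal is $t$. Think of her as buying probability, with the
increment at level $z$ offered at the marginal price
\[
c(z)=\inf\{v(t): q(t)\ge z\}.
\]
A type who is meant to receive this increment is willing to pay for it, by the
definition of an infimum. A type who is not meant to receive it gains nothing by
buying it, because under EM all its recipients value the object at least as much
as she does. So every type is content to buy exactly the amount assigned to her.

The only analysis needed to complete this argument is the Riemann integrability of
a bounded monotone function. Since $c$ is monotone whatever $q$ may be, the
irregular behavior that EM permits on the flat stretch needs no separate
treatment. The construction also applies to arbitrary signal sets and real values,
once EM is restated in terms of values. For bounded values it gives the largest
payments consistent with ex-post incentive compatibility and individual rationality.

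\medskip
{\bf Relation to the literature.} The private values characterization is due to
\citet{Myerson}. \citet{Ulku} gives sufficient conditions under interdependence,
and \citet{RT} give an analogue of Myerson's characterization for increasing
values. Several ideas used here are classical. Necessity is proved by the usual
addition of two incentive constraints. The private values payment is commonly
pictured as the area to the left of the allocation curve, and a monotone rule for
one buyer is known to be a mixture of posted prices \citep[see][]{MV,Borgers}.
Our $c$ is a form of the generalized inverse behind both descriptions.

The proof of \citet{GN21} integrates $q$ against a subgradient of $v$. It uses the
fundamental theorem of calculus for convex functions, and goes through six
configurations of the true signal, the report and the end of the flat
stretch.\footnote{Our comparison is with the 2021 version. We have seen only the
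abstract of the journal version \citep{GN23}, which no longer mentions convexity.
Proposition~\ref{general} below requires no shape restriction on values.}
Two other routes are available from standard tools. One can change variables from
signals to values and repeat the private values proof, for which see \citet{AH}.
This requires inverting $v$, and accounting for types that share a value but not
an allocation. Alternatively, one can verify all cycle inequalities and apply the
theorem of \citet{Rochet}. Our proof needs neither an inverse of $v$ nor a general
existence theorem for payments.

The argument nearest to ours is Lemma~2.2 of \citet{LMX}, which treats finite
signal sets. They extend the order by value to a total order compatible with the
allocation, form the successive increments of probability along it, and charge
each increment at the value of the signal where it occurs. They conclude from the
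signs of the summands. On finite sets our payments equal theirs, and our last
step is the integral form of theirs. Our simplification is to index the increments
by the probability level instead of by the signal. A single infimum then replaces
the total order, its tie-breaking and the successive differences, and it is equally
well defined on the continuum of signals that the theorem requires.

Section 2 sets out the model. Section 3 states the characterization together with
the payments, and Section 4 shows that these payments are the best ones for the
seller. The proofs are in the appendix and invoke none of the results cited above.

\section{Model}

There are $n$ agents and a single object. Agent $i$ observes a signal
$s_i\in S_i=[\underline{s}_i,\overline{s}_i]$, and her value at the profile
$s\in S=\prod_j S_j$ is $v_i(s)\in\mathbb{R}$. For every $s_{-i}$, the function
$v_i(\cdot,s_{-i})$ is convex, continuous and non-decreasing on $S_i$. Its flat
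stretch ends at
\[
\ell_i(s_{-i})=\sup\{t\in S_i: v_i(t,s_{-i})=v_i(\underline{s}_i,s_{-i})\}.
\]
A direct mechanism $(q,p)$ specifies, for each agent, a winning probability
$q_i:S\to[0,1]$ and a payment $p_i:S\to\mathbb{R}$. The feasibility constraint
$\sum_i q_i\le1$ may be imposed or not, as it plays no part below.

Every condition we study concerns one agent $i$ and one profile $s_{-i}$ at a time.
Once these are fixed, we abbreviate $v_i(t,s_{-i})$, $q_i(t,s_{-i})$,
$p_i(t,s_{-i})$ and $\ell_i(s_{-i})$ to $v(t)$, $q(t)$, $p(t)$ and $\ell$.

\begin{definition}
A mechanism $(q,p)$ is \textbf{ex-post incentive compatible (EPIC)} if, for all
$i$ and $s_{-i}$, every true signal $x\in S_i$ and every report $y\in S_i$ satisfy
\begin{equation}\label{ic}
v(x)q(x)-p(x)\ \ge\ v(x)q(y)-p(y).
\end{equation}
A rule $q$ is \textbf{ex-post implementable} if $(q,p)$ is EPIC for some $p$.
\end{definition}

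\section{Eventual monotonicity and marginal prices}

We first recall the condition that Goyal and Narayanan introduced.

\begin{definition}
A rule $q$ is \textbf{eventually monotone} if, for all $i$ and $s_{-i}$, we have
$q(x)\ge q(y)$ whenever $x>y$ and $x>\ell$.
\end{definition}

Given any rule $q$, and given $i$ and $s_{-i}$, define the marginal price and the
payment by
\begin{equation}\label{pay}
c(z)=\inf\{v(t): t\in S_i,\ q(t)\ge z\},
\qquad
p(y)=\int_0^{q(y)}c(z)\,dz .
\end{equation}
Here $z$ ranges over the interval $\bigcup_t[0,q(t)]$, so the set in the infimum
is never empty. That set shrinks as $z$ grows, so $c$ is non-decreasing. Since $v$
is bounded, so is $c$, and $p(y)$ exists as a Riemann integral.

\begin{theorem}[Goyal and Narayanan]\label{main}
In the model of Section 2, eventual monotonicity is necessary and sufficient for
$q$ to be ex-post implementable. When it holds, the payments \eqref{pay}
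implement $q$.
\end{theorem}

For an illustration, take the max model of \citet{BBM} with two agents and signals
in $[0,1]$. If the other signal is $\frac12$, then $v(t)=\max\{t,\frac12\}$. Let
$q(t)=t$ for $t>\frac12$, and let $q$ take arbitrary values in $[0,\frac12]$
elsewhere. However those values are chosen, $c(z)=\max\{z,\frac12\}$. The agent
faces the same price list in every case, and the types on the flat stretch are
indifferent among all probabilities up to $\frac12$.

Apart from boundedness, the assumptions on $v$ serve only to translate EM into
the condition
\begin{equation}\label{mon}
v(x)>v(y)\ \Longrightarrow\ q(x)\ge q(y)
\qquad\text{for all }x,y\in S_i .
\end{equation}
With this condition in place of EM, all of the assumptions can be dropped.

\begin{proposition}\label{general}
Let the $S_i$ be arbitrary non-empty sets and the $v_i$ arbitrary real functions
on $S$. Then $q$ is ex-post implementable if and only if \eqref{mon} holds for
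all $i$ and $s_{-i}$.
\end{proposition}

We record this statement to show the reach of the proof, and do not claim it as
new. Its finite case is the characterization of \citet{LMX}. In general it also
follows from \citet{Rochet} and the cyclic monotonicity of monotone relations on
the real line \citep[Section~24]{Rock}.

\section{Optimal payments}

A seller who maximizes revenue must also keep the agents willing to take part.

\begin{definition}
A mechanism is \textbf{ex-post individually rational (EPIR)} if
$v(x)q(x)-p(x)\ge0$ for all $i$, $s_{-i}$ and $x\in S_i$.
\end{definition}

\begin{proposition}\label{opt}
Let the signal sets be arbitrary and non-empty. Suppose that, for all $i$ and
$s_{-i}$, the function $v$ is bounded and \eqref{mon} holds. Then the payments
\eqref{pay} make $(q,p)$ EPIC and EPIR. If $(q,\tilde p)$ is also EPIC and EPIR,
then $\tilde p_i(s)\le p_i(s)$ for all $i$ and $s$.
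\end{proposition}

The hypotheses hold for every EM rule in the model of Section 2. Thus, once such a
rule has been chosen, marginal pricing raises the most revenue at every signal
profile among EPIC and EPIR payment rules.

\appendix
\section{Proofs}

In each proof, $i$ and $s_{-i}$ are fixed.

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Being continuous and non-decreasing, $v$ equals $v(\underline{s}_i)$ on
$[\underline{s}_i,\ell]$ and exceeds it beyond $\ell$. So $v(x)>v(y)$ forces $x>y$
and $x>\ell$. Conversely, if $x>y$ and $x>\ell$, then
$y=\lambda\underline{s}_i+(1-\lambda)x$ with $\lambda\in(0,1]$, and convexity gives
$v(y)\le\lambda v(\underline{s}_i)+(1-\lambda)v(x)<v(x)$. Hence EM is the same
condition as \eqref{mon}.

\emph{Necessity.} Adding \eqref{ic} to the same inequality with $x$ and $y$
exchanged gives $[v(x)-v(y)][q(x)-q(y)]\ge0$, which implies \eqref{mon}.

\emph{Sufficiency.} Assume \eqref{mon} and charge \eqref{pay}. A type $x$ who
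reports $y$ obtains
\begin{equation}\label{payoff}
v(x)q(y)-p(y)=\int_0^{q(y)}[v(x)-c(z)]\,dz .
\end{equation}
For $z\le q(x)$, the signal $x$ itself enters the infimum defining $c(z)$, so
$c(z)\le v(x)$. For $z>q(x)$, every $t$ entering the infimum has $q(t)>q(x)$, and
hence $v(t)\ge v(x)$ by \eqref{mon}, so $c(z)\ge v(x)$. The integrand is therefore
non-negative up to $q(x)$ and non-positive afterwards. The integral is largest
when its upper limit is $q(x)$, which is \eqref{ic}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{general}}]
The necessity argument above uses no assumption on $S_i$ or $v$. The sufficiency
argument uses only that $v$ is bounded, so that \eqref{pay} is finite.

For unbounded $v$, define $c$ as before, allowing the value $-\infty$. It is still
non-decreasing, with $c(z)\le v(x)$ for $z\le q(x)$ and $c(z)\ge v(x)$ for $z>q(x)$.
In particular, if $q(t)<q(t')$, then $v(t)\le c\le v(t')$ on $(q(t),q(t')]$. So $c$
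has a finite integral between any two values of $q$, its value at the lower
endpoint being immaterial. Fix a signal $x_0$ and charge the oriented integral
$p(y)=\int_{q(x_0)}^{q(y)}c(z)\,dz$. The left side of \eqref{ic} minus the right
side is $\int_{q(y)}^{q(x)}[v(x)-c(z)]\,dz$, which is non-negative by the same two
bounds on $c$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{opt}}]
The sufficiency argument for Theorem \ref{main} gives EPIC. It also gives EPIR,
since for $y=x$ the integrand in \eqref{payoff} is non-negative throughout.

Let $(q,\tilde p)$ be EPIC and EPIR. Write $u(t)=v(t)q(t)-\tilde p(t)\ge0$, and
consider the usual convex conjugate
\[
g(z)=\sup_{t\in S_i}\,[v(t)z-u(t)],\qquad z\in[0,1].
\]
This function is finite and convex, and $g(0)\le0$. By EPIC,
$v(t)q(r)-u(t)\le\tilde p(r)$ for all signals $t$ and $r$, with equality at $t=r$.
Hence $g(q(r))=\tilde p(r)$.

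Let $0\le w<z\le q(r)$. Convexity and the bound $g(w)\ge v(r)w-u(r)$ give
\[
\frac{g(z)-g(w)}{z-w}\ \le\ \frac{g(q(r))-g(w)}{q(r)-w}\ \le\ v(r).
\]
Taking the infimum over all $r$ with $q(r)\ge z$ yields $g(z)-g(w)\le(z-w)c(z)$.
Now sum this inequality over a division of $[0,q(y)]$ into $m$ equal parts:
\[
\tilde p(y)=g(q(y))\ \le\ g(0)+\frac{q(y)}{m}\sum_{k=1}^{m}
c\Bigl(\frac{k\,q(y)}{m}\Bigr).
\]
(This is trivially true if $q(y)=0$.) The last term is a Riemann sum that tends
to $p(y)$ as $m\to\infty$. Since $g(0)\le0$, we conclude that $\tilde p(y)\le p(y)$.
\end{proof}

\end{document}
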